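# Uniformly Valid Sensitivity Bounds for Extrapolating Randomized Trials: The Price of Dimension, Weak Overlap and Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial run in one location may misstate the treatment effect in another if the two differ in unmeasured effect modifiers. Nie, Imbens and Wager bound this difference by a parameter $\Gamma$. When the covariate density ratio is log-linear, they show that a covariate balancing linear program covers the target effect asymptotically, one distribution at a time. We determine how wide bounds must be to cover uniformly over the model. For bounded outcomes, we construct bounds that are valid at every sample size, with no overlap constant and no condition on the features. Their excess length is minimax up to logarithms, jointly in the number of features and the degree of overlap. When the log-linear model is only correct within a factor $M$, we find and attain the exact limit of the narrowest uniformly valid bounds. It can be about half as wide as the existing limit, which replaces $\Gamma$ by $\Gamma M$.

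## 1 Introduction

A randomized trial describes the population that it enrolled, while decisions are often made for another one. Reweighting corrects for measured differences between the two. If they also differ in traits that were not recorded and that modify the treatment effect, then the target effect $\tau$ can only be bounded.

Nie, Imbens and Wager (2021), henceforth NIW, limit the shift in these traits by a factor $\Gamma$ and optimize over weights that balance a feature vector $\phi(X)$. Their main theorem assumes that the covariate density ratio is log-linear in a fixed, bounded $\phi$. For each fixed distribution and each $\epsilon>0$, their interval, widened by $\epsilon$, then contains $\tau$ with probability tending to one. If the log-linear model may be wrong by a factor $M$, they run the same program with $\Gamma M$ in place of $\Gamma$.

This guarantee says nothing at a given sample size. It also leaves out studies with many features or poorly overlapping locations. We ask for coverage that holds uniformly over the model, and we find its cost.

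First, under the log-linear model with $p$ arbitrary features, we give bounds with finite-sample coverage and no $\epsilon$ (Theorem 2). They adapt to the unknown overlap, and their excess over the sharp bounds is minimax up to logarithms (Theorem 3). For example, suppose that sets of trial probability $s$ have target probability $O(s^\gamma)$, where $0<\gamma\le1$, and that the relevant outcome quantiles are linear in $\phi$. For $\Gamma>1$ the optimal excess is then

$$(p/n)^{\min(\gamma,1/2)}\ \text{ in general},\qquad n^{-1/2}+(p/n)^{\gamma}\ \text{ if the quantiles are well separated}.$$

Second, under misspecification we find the exact limit of the narrowest uniformly valid bounds, and attain it with a linear program (Theorem 4). For $\Gamma>1$ and continuous outcomes this limit is strictly inside the $\Gamma M$ bounds, however many covariate functions those bounds balance (Proposition 5).

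We assume bounded outcomes, and we have not tuned the numerical constants for small studies.

### 1.1 Related Work

The model of NIW adapts the marginal sensitivity model (Tan, 2006; Zhao, Small and Bhattacharya, 2019). Dorn and Guo (2023) showed that sharp bounds in that model are obtained by balancing conditional quantiles. Dorn, Guo and Kallus (2025) and Tan (2024) developed dual formulations and Wald intervals. Asiaee et al. (2026) give sharp bounds and consistency results for trial generalization. Proposition 1 is a version of these identification results. Inference in this literature is asymptotic, and relies on overlap and on conditions for the fitted nuisance functions.

A second literature treats the identified case $\Gamma=1$. Su et al. (2023) study logistic weights of growing dimension under strict overlap and a well-conditioned sub-Gaussian design. Zeng et al. (2024) obtain the rate $n^{-1/2}+p/n$, up to a logarithm, for discrete covariates under strict overlap. Dorn (2025) and Susmann, McClean and Díaz (2025) give asymptotic inference under weak overlap. As in the latter paper, we bound the contribution of the poorly covered region by the range of the outcome. Our results allow any design, any overlap and any $\Gamma$ at once.

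Several of our tools are borrowed. Maximizing over a confidence set for a nuisance parameter follows Berger and Boos (1994). Our confidence set extends the design-free likelihood ratio bound of Chardon, Pathak and Zhivotovskiy (2026) to two weighted samples. Balancing residuals against the derivative of the weights follows Vermeulen and Vansteelandt (2015), and our curvature comparison is related to Bach (2010). The lower bounds use moment matching (Cai and Low, 2011; Wu and Yang, 2019).

Finally, it is known that structure on a fine scale obstructs uniform inference (Robins and Ritov, 1997; Barber, 2020). It is also known that two successive likelihood ratio bounds are more restrictive than their product. See Kairouz, Oh and Viswanath (2015) in differential privacy, and Wang (2026) for nested sensitivity models. Section 6 shows that such a composition is the exact price of misspecified weights.

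## 2 Extrapolating a Trial to a Second Location

### 2.1 Model and Assumptions

Let $P_0$ and $P_1$ be the laws of $(X,U,Y(0),Y(1))$ in the trial and target locations, with expectations $E_0$ and $E_1$. The covariate $X$ takes values in a standard Borel space, $U$ is unmeasured, and $Y(w)\in[0,1]$. We observe $(X,W,Y(W))$ for $n_0$ independent trial units, and $X$ for $n_1$ independent target units. The treatments $W$ are independent of all other variables, and we condition on them. The estimand is $\tau=E_1[Y(1)-Y(0)]$. The first three assumptions are those of NIW.

**Assumption 1** (Common outcome law). The law of $(Y(0),Y(1))$ given $(X,U)$ is the same under $P_0$ and $P_1$.

**Assumption 2** (Absolute continuity). The law of $(X,U)$ under $P_1$ has a density with respect to its law under $P_0$. We write $r(x)$ for the density ratio of $X$.

**Assumption 3** (Bounded hidden shift). For a given $\Gamma\ge1$, we have $\Gamma^{-1}\le dP_1(u\mid x)/dP_0(u\mid x)\le\Gamma$.

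We discuss upper bounds at level $1-\alpha$. Replacing $Y$ by $1-Y$ gives lower bounds, and hence intervals at level $1-2\alpha$. Put $Z(1)=Y(1)$ and $Z(0)=1-Y(0)$, so that $\tau=\sum_wE_1Z(w)-1$. Let $F_w(\cdot\mid x)$ be the trial distribution function of $Z(w)$ given $X=x$. Within arm $w$ we write $Z$ for $Z(w)$.

## 3 Population bounds via duality

Define

$$H(q,z)=q+\max\{\Gamma(z-q),\,(z-q)/\Gamma\},\qquad \rho_w(x)=\min_{q\in[0,1]}E_0[H(q,Z(w))\mid X=x].$$

On $[0,1]^2$, the function $H$ takes values in $[0,\Gamma]$ and is $(\Gamma-1)$-Lipschitz in $q$. Taking $q=1$ shows that $\rho_w\le1$. For a pair $q=(q_0,q_1)$ of $[0,1]$-valued functions, set

$$\tau(q)=\sum_wE_0[r(X)H(q_w(X),Z(w))]-1,\qquad \tau^+=\sum_wE_1\rho_w(X)-1.$$

Given features $\phi(x)\in\mathbb R^p$, let $\mathcal Q$ consist of the functions $\lambda\cdot\phi$ clipped to $[0,1]$. Let $\tau^+_\phi=\inf_{q_0,q_1\in\mathcal Q}\tau(q)$.

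**Proposition 1.** *Under Assumptions 1–3, $\tau\le\tau^+\le\tau(q)$ for every $q$. Some law satisfying these assumptions has the same observed distribution and has $\tau=\tau^+$. If $\phi$ is bounded, then $\tau^+_\phi$ is at most the population value of the NIW program,*

$$\sum_w\sup\big\{E_0[r\zeta Z(w)]:\ \Gamma^{-1}\le\zeta\le\Gamma,\ E_0[r\zeta\phi]=E_1\phi\big\}-1. \tag{1}$$

## 4 Finite-sample bounds via concave programming

**Assumption 4** (Log-linear density ratio). $r(x)=\exp\{\beta^*\cdot\phi(x)\}$ for some $\beta^*\in\mathbb R^p$.

We put no bound on $\beta^*$, and no moment or rank condition on $\phi$. Overlap enters the results through two moduli, which the analyst need not know:

$$\Delta(s)=\sup\{E_1f:E_0f\le s\},\qquad \omega(s)=\sup\{E_1f:E_0f^2\le s\}.$$

Here $f$ ranges over $[0,1]$-valued functions of $X$. For $s\le1$ we have $s\le\Delta(s)\le\omega(s)$ and $\sqrt s\le\omega(s)$. Both moduli tend to zero as $s\to0$. If $r$ is bounded, they have order $s$ and $\sqrt s$.

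Take three disjoint folds of size $n$ from each of the control arm, the treated arm and the target sample, with $n\ge1$ as large as possible. Write $\hat P_{w,f}$ and $\hat Q_f$ for the empirical measures of fold $f$ in arm $w$ and in the target. Put

$$t=\frac{(p+2)\log(2n+1)+\log(24/\alpha)}{n}.$$

If $t>1$ we report the trivial bound $\hat\tau^+=1$. Suppose from now on that $t\le1$.

We estimate weights by a logistic regression of location on $\phi$, in which target units have weight $1/T$. The number $T\ge1$ will also be the level at which weights are truncated. Let $A(\eta)=\log(1+e^\eta)$, $\eta_\beta=\beta\cdot\phi-\log T$, and $\pi_\beta=A'(\eta_\beta)$. Define

$$L_{w,f}(\beta)=\hat P_{w,f}A(\eta_\beta)+T^{-1}\hat Q_fA(-\eta_\beta),\qquad D_{w,f}=L_{w,f}-\inf L_{w,f}.$$

Let $\hat\pi_{w,f}$ be the limit of the fitted probabilities along a minimizing sequence. It exists even when $L_{w,f}$ has no minimizer (Lemma 7). We use three functions on $[0,1]$:

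$$g(\pi)=\begin{cases}\pi/(1-\pi),&\pi\le\frac12,\\ 3-1/\pi,&\pi>\frac12,\end{cases}\qquad b(\pi)=(2-1/\pi)_+^2,\qquad v(\pi)=\frac{\min(\pi,1-\pi)}{\max(\pi,1-\pi)}.$$

Write $g_\beta=g(\pi_\beta)$ and $b_\beta=b(\pi_\beta)$, and use a star for values at $\beta^*$. Since $\pi^*=r/(r+T)$,

$$Tg^*=r(1-b^*)\le\min(r,2T),\qquad rb^*\le(r-T)_+. \tag{2}$$

Thus $Tg^*$ is a smoothly truncated weight, and $b^*$ is the share of the target that it omits. The function $v(\pi_\beta)$ is the derivative of $g_\beta$ in $\eta_\beta$.

**Step 1.** Choose $T$ among the powers of two in $[1,n]$ to minimize $\hat Q_1b(\hat\pi_{1,1})+Tt$. Use fold 1 to fit $[0,1]$-valued functions $\hat q_0,\hat q_1$ by any method.

Our *default fit* is as follows. Take any $\tilde\beta$ with $D_{1,1}(\tilde\beta)\le t$ in the regression with target weight one, and put $u=\min(e^{\tilde\beta\cdot\phi},2T)$. Let $\hat q_w$ minimize $\hat P_{w,1}[uH(q(X),Z)]$ over $q\in\mathcal Q$, to within $t$.

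**Step 2.** Find a function $m_w$, linear in $\phi$ and then clipped to $[0,\Gamma]$, whose residual $a_w=H(\hat q_w(X),Z)-m_w(X)$ satisfies

$$\hat P_{w,2}[a_w\,v(\hat\pi_{w,2})\,\phi]=0. \tag{3}$$

Such a function always exists. Write $v_i$ and $H_i$ for the values at the sample points, and minimize $\sum_iv_im_i^2$ over $m\in[0,\Gamma]^n$ subject to (3). The choice $m_i=H_i$ is feasible. The Lagrange conditions give the clipped linear form wherever $v_i>0$.

**Step 3.** Compute

$$V_w=\sup_{\beta:\,D_{w,2}(\beta)\le t}\Big\{T\hat P_{w,3}[a_wg_\beta]+2\hat Q_3b_\beta-16\Gamma T\,D_{w,3}(\beta)\Big\}. \tag{4}$$

The likelihood penalty makes this a concave maximization over a convex set. With $\hat\sigma^2=\hat P_{1,3}\,g(\hat\pi_{1,3})^2$, let $\hat\tau^+$ be the following number, clipped to $[-1,1]$:

$$V_0+V_1+\hat Q_3(m_0+m_1)-1+2\Gamma(1+T\hat\sigma)\sqrt{\frac{\log(2/\alpha)}n}+53\,\Gamma Tt. \tag{5}$$

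The next condition is needed only for the faster rate.

**Assumption 5** (Separated quantiles). For each $w$, some $q_w^*\in\mathcal Q$ attains the minimum defining $\rho_w$. For some $c_0>0$, almost surely and for all $q\in[0,1]$,
$$E_0[H(q,Z(w))\mid X]-\rho_w(X)\ge c_0(1-\Gamma^{-1})(q-q^*_w(X))^2.$$

This holds trivially when $\Gamma=1$. It also holds if the conditional $\Gamma/(1+\Gamma)$-quantiles belong to $\mathcal Q$ and the conditional densities are bounded away from zero.

**Theorem 2.** *Suppose Assumptions 1–4 hold. For all $n$ and $p$, and for any method of fitting $\hat q$,*

$$\mathbb P(\tau\le\tau^+\le\hat\tau^+)\ge1-\alpha, \tag{6}$$

$$\mathbb E\,|\hat\tau^+-\min\{\tau(\hat q),1\}|\le C\{\omega(1/n)+\Delta(t)\}. \tag{7}$$

*With the default fit,*

$$\mathbb E(\hat\tau^+-\tau^+_\phi)_+\le C\,\omega(t). \tag{8}$$

*With the default fit and Assumption 5,*

$$\mathbb E\,|\hat\tau^+-\tau^+|\le C\{\omega(1/n)+\Delta(t)\}. \tag{9}$$

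*The constant $C$ depends only on $\alpha$ and $\Gamma$, and in (9) also on $c_0$.*

**Remark 1.** In the setting of NIW, $r$ is bounded and $p$ is fixed. Our bound then exceeds (1) by $O(\sqrt{\log n/n})$ in expectation. It can also be made sharp without Assumption 5, because adding features preserves Assumption 4. Add the indicators of nested partitions that generate the Borel sets and have $o(n/\log n)$ cells. Then $\tau^+_\phi\to\tau^+$ by martingale convergence, and (7)–(8) give $\hat\tau^+\to\tau^+$ in mean.

**Remark 2.** Some restriction on outcome tails is necessary for nontrivial finite-sample bounds (Bahadur and Savage, 1956). For merely integrable outcomes, clip $Y$ at a level that tends to infinity, rescale, and let $\alpha\to0$. The clipped effect tends to $\tau$, so (6) recovers the $\epsilon$-coverage of NIW.

**Remark 3.** Clipping makes the default fit nonconvex, while the remaining optimizations over $\beta$ and $m$ are convex programs. If $q_w^*$ is linear in $\phi$ before clipping, the proof of (9) also applies to the clipped solution of the corresponding linear quantile regression.

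## 5 Limits on shortening the bounds

Fix a concave nondecreasing function $\bar\Delta$ on $[0,1]$ with $s\le\bar\Delta(s)\le1$. Put

$$\bar\omega(s)=\sup_{s\le s'\le1}\bar\Delta(s')\sqrt{s/s'}.$$

Let $X$ have $p$ categories and let $\phi$ be their indicators, so that $\tau_\phi^+=\tau^+$. Let $\mathcal P$ contain the laws that satisfy Assumptions 1–4 and $\Delta\le3\bar\Delta$. Let $\mathcal P'$ contain those that also satisfy Assumption 5 with $c_0=1/2$. Define

$$\mathcal R(\mathcal P)=\inf_{\tilde\tau}\ \sup_{\mathcal P}\ \mathbb E(\tilde\tau-\tau^+)_+,$$

where the infimum is over statistics with $\mathbb P(\tau\le\tilde\tau)\ge1-\alpha$ throughout $\mathcal P$. Define $\mathcal R(\mathcal P')$ in the same way.

**Theorem 3.** *Let $\alpha\le1/4$ and $2\le p\le n_0$, and let $n_1$ be arbitrary. For some $c>0$ depending only on $\Gamma$,*

$$\mathcal R(\mathcal P')\ge c\Big\{\bar\omega(1/n_0)+\frac{\bar\Delta(p/n_0)}{\log p}\Big\},\qquad\text{and, if }\Gamma>1,\qquad \mathcal R(\mathcal P)\ge c\,\frac{\bar\omega(p/n_0)}{\log p}.$$

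To compare with Theorem 2, write $E_1f=\int_0^1P_1(f>y)\,dy$. If $\Delta\le3\bar\Delta$, Markov's inequality gives

$$\omega(s)\le\sqrt s+3\int_{\sqrt s}^1\bar\Delta(s/y^2)\,dy\le\{1+\tfrac32\log(1/s)\}\,\bar\omega(s).$$

Also $\bar\Delta(ks)\le k\bar\Delta(s)$ and $\bar\omega(ks)\le\sqrt k\,\bar\omega(s)$ for $1\le k\le 1/s$. So when $n\asymp n_0$, both (8) and (9) are optimal up to logarithms, for every $\bar\Delta$. One procedure attains all these rates. The choice $\bar\Delta(s)=s^\gamma$ gives the rates in the introduction.

## 6 Optimal bounds under a misspecified density ratio

We now drop Assumption 4. Following NIW, we compare $r$ with its population balancing fit. We bound their ratio on both sides, which ensures that the true weights lie in the range used by the $\Gamma M$ program.

**Assumption 6** (Bounded misspecification). We have $\|\phi\|_2\le1$, one coordinate of $\phi$ is a nonzero constant, and $E_0[\phi\phi^\top]$ is nonsingular. The function $\Lambda(\beta)=E_0e^{\beta\cdot\phi}-\beta\cdot E_1\phi$ has a minimizer $\beta_\phi$. With $r_\phi=e^{\beta_\phi\cdot\phi}$ and a given $M>1$, the ratio $R=r/r_\phi$ lies in $[M^{-1},M]$.

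The identified upper bound is still $\tau^+$. However, $R$ may oscillate on a scale that the sample cannot resolve, and it then acts as a second hidden shift. Given $X=x$, take independent variables $\xi_M\in\{M,M^{-1}\}$ and $\xi_\Gamma\in\{\Gamma,\Gamma^{-1}\}$ with means $R(x)$ and $1$. Let $G_x^{-1}$ be the quantile function of $\xi=\xi_M\xi_\Gamma$, and define

$$\tau_M^+=\sum_wE_0\Big[r_\phi(X)\int_0^1G_X^{-1}(s)\,F_w^{-1}(s\mid X)\,ds\Big]-1. \tag{10}$$

We estimate this quantity through the function

$$\Psi(z;q,q',m)=\max\big\{M\,(H(q,z)-m),\ M^{-1}(H(q',z)-m)\big\}.$$

Let $\hat\beta$ minimize the empirical version of $\Lambda$ on fold 1, with $\hat\beta=0$ if there is no minimizer. Put $\hat r=e^{\hat\beta\cdot\phi}$ and $K=e^{\|\hat\beta\|_2}$. Fix nested partitions that generate the Borel sets and have $k_n=o(n/\log n)$ cells. Let $\mathcal H_n$ contain the $[0,1]$-valued functions that are constant on the cells of the $n$th partition. Set

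$$\varepsilon^2=\frac2n\log\frac{6n\{(n+1)^{3k_n}+p^2\}}{\alpha},$$

$$d_1=\|\hat P_{1,2}[\hat r\phi]-\hat Q_2\phi\|_2+2\sqrt pK\varepsilon,\qquad d_2=\lambda_{\min}(\hat P_{1,2}[\hat r\phi\phi^\top])-pK\varepsilon.$$

If $d_2\le d_1$, report $\hat\tau_M^+=1$. Otherwise report

$$\hat\tau_M^+=\sum_w\min_{q,q',m\in\mathcal H_n}\big\{\hat P_{w,2}[\hat r\,\Psi(Z;q,q',m)]+\hat Q_2m\big\}-1+2M\Gamma\Big(4K\varepsilon+\frac{d_1}{d_2-d_1}\Big). \tag{11}$$

Each minimum is a linear program.

**Theorem 4.** *Let $\mathcal M$ be the set of laws satisfying Assumptions 1–3 and 6.*

*(a) For every law in $\mathcal M$ and every $n$, $\mathbb P(\tau\le\hat\tau_M^+)\ge1-\alpha$. For each fixed law, $\hat\tau_M^+\to\tau_M^+$ in probability as $n\to\infty$.*

*(b) Fix any sample sizes, and suppose $\mathbb P(\tau\le\tilde\tau)\ge1-\alpha$ throughout $\mathcal M$. Then $\mathbb P(\tau_M^+\le\tilde\tau)\ge1-\alpha$ at every law in $\mathcal M$ under which $X$ has no atoms.*

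Part (b) can be applied to $\tilde\tau+\epsilon$. It shows that a procedure whose $\epsilon$-coverage tends to one uniformly over $\mathcal M$ cannot have a limit below $\tau_M^+$ at any such law.

Let $\tau^+_{\Gamma M}$ be the population value of the NIW program for misspecified weights. This is (1) with $r_\phi$ and $\Gamma M$ in place of $r$ and $\Gamma$.

**Proposition 5.** *On $\mathcal M$ we have $\tau^+\le\tau^+_M\le\tau^+_{\Gamma M}$. The second inequality is strict if $\Gamma>1$ and some $F_w(\cdot\mid X)$ is continuous with positive probability. Both statements remain true if the $\Gamma M$ program balances every bounded function of $X$.*

For an example, let $R=1$ and $\Gamma=M\le2$, and let each $Z(w)$ be Bernoulli$(1/2)$ and independent of $X$. Then $\xi$ takes the values $\Gamma^2,1,\Gamma^{-2}$ with probabilities proportional to $1,2\Gamma,\Gamma^2$. Hence

$$\tau^+=1-\Gamma^{-1},\qquad \tau_M^+=\frac{2(\Gamma-1)}{\Gamma+1},\qquad \tau^+_{\Gamma M}=1-\Gamma^{-2}.$$

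At $\Gamma=1.25$ these are $0.200$, $0.222$ and $0.360$. All three intervals are symmetric about zero, and $\tau_M^+/\tau^+_{\Gamma M}\to1/2$ as $\Gamma\to1$.

## References

- Asiaee, A., Pal, S., Beck, C. and Huling, J. D. (2026). Sharp bounds for treatment effect generalization under outcome distribution shift. arXiv:2602.09595.
- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.*
- Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*
- Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Stat.*
- Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA.*
- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*
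- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
- Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.*
- Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.
- Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA.*
- Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *JASA.*
- Kairouz, P., Oh, S. and Viswanath, P. (2015). The composition theorem for differential privacy. *ICML.*
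- Lindenstrauss, J. (1966). A short proof of Liapounoff's convexity theorem. *J. Math. Mech.*
- Nie, X., Imbens, G. and Wager, S. (2021). Covariate balancing sensitivity analysis for extrapolating randomized trials across locations. arXiv:2112.04723.
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*
- Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.
- Susmann, H., McClean, A. and Díaz, I. (2025). Non-overlap average treatment effect bounds. arXiv:2509.20206.
- Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA.*
- Tan, Z. (2024). Model-assisted sensitivity analysis for treatment effects under unmeasured confounding via regularized calibrated estimation. *JRSS B.*
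- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Vermeulen, K. and Vansteelandt, S. (2015). Bias-reduced doubly robust estimation. *JASA.*
- Wang, P. (2026). Nested sensitivity envelopes for transported quantile treatment effects. arXiv:2605.09264.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
- Zhao, Q., Small, D. S. and Bhattacharya, B. B. (2019). Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap. *JRSS B.*

## A Proof of Proposition 1

Let $\zeta$ be the ratio in Assumption 3. Since $E_0[\zeta\mid X]=1$, every $q$ satisfies

$$E_1[Z(w)\mid X]=q+E_0[\zeta(Z(w)-q)\mid X]\le E_0[H(q,Z(w))\mid X].$$

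This gives $\tau\le\tau^+\le\tau(q)$.

For attainment, let $U$ be uniform on $(0,1)$ given $X$ in the trial, and put $Z(w)=F_w^{-1}(U\mid X)$. Take $\zeta=\Gamma$ when $U>\Gamma/(1+\Gamma)$, and $\zeta=1/\Gamma$ otherwise. Then $\zeta$ has mean one. The displayed inequality is an equality in both arms when $q$ is the conditional $\Gamma/(1+\Gamma)$-quantile.

The set $\{\Gamma^{-1}\le\zeta\le\Gamma\}$ is convex and weak-star compact. By the minimax theorem, the supremum in (1) therefore equals $\inf_\lambda E_0[rH(\lambda\cdot\phi,Z(w))]$. Clipping $\lambda\cdot\phi$ to $[0,1]$ does not increase $H$. ∎

## B Proof of Theorem 2

The case $t>1$ is trivial, so assume $t\le1$. Put $\delta=\alpha/(12n)$ and $\ell=\log(2/\alpha)$. Both $\log(1/\delta)$ and $\ell$ are at most $nt$. The symbol $\lesssim$ hides constants of the kind allowed in the theorem. We repeatedly use that $0\le g\le2$, $0\le b\le1$ and $|a_w|\le\Gamma$, and that $g$ and $\sqrt b$ are 4-Lipschitz.

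### B.1 Three lemmas

In this subsection $T$ is fixed, and we omit the arm and fold indices.

**Lemma 6.** $\mathbb P(D(\beta^*)>t)\le\delta$.

*Proof.* We begin with the fixed-design bound of Chardon et al. (2026), whose short proof we include. Take $k$ points with independent binary labels, and let $\mathrm{lik}_\beta(y)$ be the logistic likelihood with linear predictor $\eta_\beta$. For independent standard logistic variables $e_i$,

$$\mathrm{lik}_\beta(y)=\mathbb P\big(y_i=1\{\eta_\beta(x_i)+e_i>0\}\text{ for all }i\big).$$

For fixed $e$, the label patterns produced by varying $\beta$ form a class of VC dimension at most $p$. By Sauer's lemma there are at most $(k+1)^p$ of them. The maximized log-likelihood ratio $\mathrm{LR}$ against the true parameter therefore satisfies

$$\mathbb Ee^{\mathrm{LR}}=\sum_y\sup_\beta\mathrm{lik}_\beta(y)\le(k+1)^p.$$

Now draw independent Poisson$(n)$ numbers of trial and target covariates, and retain each target point with probability $1/T$. Given the pooled retained covariates, the location labels are independent with odds $r/T$. Hence $\mathbb E[e^{\mathrm{LR}}1\{k\le2n\}]\le(2n+1)^p$.

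By Stirling's bound, both Poisson counts equal $n$ with probability at least $1/(e^2n)$. So for samples of size $n$, thinned in the same way, $\mathbb Ee^{\mathrm{LR}}\le8n(2n+1)^p$.

Given these samples, the mean of the thinned log-likelihood ratio at $\beta$ is $n\{L(\beta^*)-L(\beta)\}$. Thus $nD(\beta^*)\le\mathbb E[\mathrm{LR}\mid\text{samples}]$. Jensen's and Markov's inequalities bound the required probability by $8n(2n+1)^pe^{-nt}\le\delta$. ∎

Let $h^2(\pi,\pi')=(\sqrt\pi-\sqrt{\pi'})^2+(\sqrt{1-\pi}-\sqrt{1-\pi'})^2$. This is at least $(\pi-\pi')^2$.

**Lemma 7.** *The following hold for every data set.*

*(i) $(\hat P+T^{-1}\hat Q)\,h^2(\pi_\beta,\pi_{\beta'})\le D(\beta)+D(\beta')$. The limit $\hat\pi$ exists, and $(\hat P+T^{-1}\hat Q)\,h^2(\pi_\beta,\hat\pi)\le D(\beta)$.*

*(ii) The objective in (4) is concave.*

*(iii) If $|a|\le\Gamma$ and $\hat P[a\,v(\hat\pi)\phi]=0$, then $|\hat P[a(g_\beta-g_{\beta'})]|\le4\Gamma\{D(\beta)+D(\beta')\}$.*

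*Proof.* (i) Direct calculation gives

$$A(\eta)+A(\eta')-2A\big(\tfrac{\eta+\eta'}2\big)=-2\log(1-h^2/2)\ge h^2,$$

where $h=h(A'(\eta),A'(\eta'))$. The same holds for $A(-\eta)=A(\eta)-\eta$. Sum over the data and use $L((\beta+\beta')/2)\ge\inf L$. It follows that fitted probabilities along minimizing sequences are Cauchy and have a common limit.

(ii) As functions of $\eta$, both $g$ and $b$ have Lipschitz first derivatives. For $\eta\le0$ they equal $e^\eta$ and $0$. For $\eta>0$ they equal $2-e^{-\eta}$ and $(1-e^{-\eta})^2$. Since $A''(\eta)\ge e^{-|\eta|}/4$, we have, for $\eta\ne0$,

$$|\partial_\eta^2g|\le4A'',\qquad|\partial_\eta^2b|\le8A''. \tag{12}$$

So each observation contributes a concave function of $\eta_\beta$ to (4).

(iii) Let $\beta_j$ minimize $L(\beta)+\|\beta\|_2^2/(2j)$. Comparison with any fixed near-minimizer of $L$ shows that $D(\beta_j)\to0$ and $\|\beta_j\|_2^2/j\to0$. Because $\nabla L(\beta_j)=-\beta_j/j$, we get $\nabla L(\beta_j)\cdot(\beta-\beta_j)\to0$ for each $\beta$. Taylor's formula with integral remainder and (12) give

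$$\big|\hat P[a\{g_\beta-g_{\beta_j}-v(\pi_{\beta_j})\phi\cdot(\beta-\beta_j)\}]\big|\le4\Gamma\{L(\beta)-L(\beta_j)-\nabla L(\beta_j)\cdot(\beta-\beta_j)\}.$$

The right side tends to $4\Gamma D(\beta)$. Subtract the corresponding expansion at $\beta'$. The remaining linear term is $\hat P[a\,v(\pi_{\beta_j})\phi]\cdot(\beta-\beta')$, which tends to zero. ∎

**Lemma 8.** *Let $\mathcal F$ be a pointwise measurable class with $|f|\le B$. Suppose that, for every probability measure, its $L^2$ covering number at radius $yB$ is at most $(C/y)^{Cp}$ for $0<y\le1$. For an empirical measure $\hat P$ of $n$ draws from $P$, with probability at least $1-\delta$,*

$$|\hat Pf-Pf|\lesssim\sqrt{t\,Pf^2}+Bt\qquad\text{for all }f\in\mathcal F.$$

*In particular, $\hat Pf+Bt\asymp Pf+Bt$ for nonnegative $f\in\mathcal F$.*

*Proof.* For $B/\sqrt n\le\sigma\le B$, let $S_\sigma$ be the supremum of $|\hat Pf-Pf|$ over $Pf^2\le\sigma^2$. Corollary 5.1 of Chernozhukov et al. (2014) gives

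$$\mathbb ES_\sigma\lesssim\sigma\sqrt{p\log(2n)/n}+Bp\log(2n)/n.$$

The inequality of Bousquet (2002) gives $S_\sigma\lesssim\mathbb ES_\sigma+\sigma\sqrt{x/n}+Bx/n$ with probability at least $1-e^{-x}$. Take $x\asymp nt$ and a union bound over the $O(\log 2n)$ dyadic values of $\sigma$. ∎

Monotone functions of $\beta\cdot\phi$ form VC-subgraph classes of index $O(p)$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18). After rescaling, each class used below is built from a bounded number of bounded classes of this kind, and from fixed functions, by products and Lipschitz maps. It therefore satisfies the covering condition.

### B.2 Coverage

Condition on folds 1 and 2, and define

$$S=\sum_wT\hat P_{w,3}[a_wg^*]+\hat Q_3(m_0+m_1)-1.$$

Let $\mu_S$ and $\sigma_S^2$ be its conditional mean and variance. Put $\bar H_w(x)=E_0[H(\hat q_w(x),Z(w))\mid X=x]$. By (2),

$$\mu_S=\sum_wE_1[(1-b^*)\bar H_w+b^*m_w]-1.$$

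Since $\rho_w\le\min(\bar H_w,1)$ and $\bar H_w,m_w\in[0,\Gamma]$,

$$\tau^+\le\mu_S+2E_1b^*,\qquad|\mu_S-\tau(\hat q)|\le2\Gamma E_1b^*,\qquad\sigma_S^2\le\frac{\Gamma^2(2T^2E_0g^{*2}+1)}n. \tag{13}$$

The centered summands of $S$ are bounded by $4\Gamma T/n$. By Bernstein's inequality, with probability at least $1-\alpha/2$,

$$\mu_S\le S+\sigma_S\sqrt{2\ell}+3\Gamma Tt.$$

Given fold 1, Lemma 6 shows that $D_{w,f}(\beta^*)\le t$ for both arms and $f=2,3$, except with probability $4\delta$.

For a fixed $f\ge0$, Chernoff's method with $e^{-x}\le1-x+x^2/2$ gives $\hat Pf\ge Pf-\sqrt{2tPf^2}$ with probability at least $1-\delta$. Apply this to $b^*$ and $g^{*2}$ on fold 3, and use Lemma 7(i). We obtain

$$E_1b^*\le2\hat Q_3b^*+2t,\qquad(E_0g^{*2})^{1/2}\le(\hat P_{1,3}g^{*2})^{1/2}+2\sqrt{2t}\le\hat\sigma+7\sqrt t.$$

All these events hold together with probability at least $1-\alpha/2-6\delta\ge1-\alpha$. On their intersection,

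$$\tau^+\le S+4\hat Q_3b^*+2\Gamma(1+T\hat\sigma)\sqrt{\ell/n}+(3+14+4)\Gamma Tt.$$

Moreover $\beta^*$ is feasible in (4), so

$$V_0+V_1+\hat Q_3(m_0+m_1)-1\ge S+4\hat Q_3b^*-32\Gamma Tt. \tag{14}$$

Thus (5) is at least $\tau^+$. Since $\tau^+\le1$, this proves (6).

### B.3 Distance from $\tau(\hat q)$

We apply Lemmas 6 and 8 on fold 1 for each candidate $T$. On folds 2 and 3 we apply them conditionally on fold 1. The total failure probability is $\lesssim\delta\log(2n)\lesssim t\le\Delta(t)$. The errors in (7)–(9) are at most 2, so we may work on the event where all these applications succeed.

*The truncation level.* By the Neyman–Pearson lemma,

$$\Delta(t)=\min_{T'\ge0}\{tT'+E_0(r-T')_+\}.$$

A minimizer satisfies $T'\le1/t\le n/2$. Round $\max(T',1)$ up to a power of two. By (2), this candidate has $E_1b^*+Tt\le4\Delta(t)$.

For each candidate, Lemmas 6 and 7 give $\hat Q_1(\hat\pi_{1,1}-\pi^*)^2\le Tt$. Since $\sqrt b$ is Lipschitz, Lemma 8 gives $\hat Q_1b(\hat\pi_{1,1})+Tt\asymp E_1b^*+Tt$. Hence the selected $T$ satisfies

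$$E_1b^*+Tt\lesssim\Delta(t). \tag{15}$$

Put $u^*=\min(r,2T)$. We also need the inequality

$$\sqrt{s\,E_0u^{*2}}\le\omega(s)+2Ts\qquad(s>0). \tag{16}$$

To prove it, let $\sigma^2=E_0u^{*2}$. If $\sigma\le2T\sqrt s$, the claim is immediate. Otherwise $f=u^*\sqrt s/\sigma$ is admissible in the definition of $\omega(s)$, and $E_1f\ge\sigma\sqrt s$.

*The supremum in (4).* Let $\beta$ be feasible. Lemma 7 and (3) give

$$\hat P_{w,2}(g_\beta-g^*)^2\lesssim t,\qquad\hat Q_2(\pi_\beta-\pi^*)^2\lesssim Tt,\qquad|\hat P_{w,2}[a_w(g_\beta-g^*)]|\lesssim t.$$

Lemma 8 transfers the first two bounds to the population. In particular, $f=a_w(g_\beta-g^*)$ has $E_0f^2\lesssim t$. Apply Lemma 8 to the class of all such $f$, indexed by $\beta$ and by the coefficients of $m_w$. This transfers the third bound to the population as well.

A further application transfers all three bounds to fold 3. Therefore, uniformly over feasible $\beta$,

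$$T|\hat P_{w,3}[a_w(g_\beta-g^*)]|+\hat Q_3b_\beta\lesssim E_1b^*+Tt.$$

Since $D_{w,3}\ge0$, this bound, (14) and (15) give

$$|V_0+V_1+\hat Q_3(m_0+m_1)-1-S|\lesssim\Delta(t).$$

*The remaining terms.* Lemmas 7 and 8 give $\hat\sigma^2\lesssim E_0g^{*2}+t$. Use $Tg^*\le u^*$, (15), and (16) with $s=1/n$. The last two terms of (5), and also $\sigma_S$, are then $\lesssim\omega(1/n)+\Delta(t)$.

The event (15) depends only on fold 1, and $\mathbb E[|S-\mu_S|\mid\text{folds }1,2]\le\sigma_S$. Together with (13), and because clipping is a contraction, this proves (7).

### B.4 The default fit

Let $\tilde r=e^{\tilde\beta\cdot\phi}$, and define $f\ge0$ by

$$f^2=\min\Big\{1,\ (1+r)\,h^2\Big(\frac{\tilde r}{1+\tilde r},\frac r{1+r}\Big)\Big\}.$$

Lemmas 6–8, applied with target weight one, give $E_0f^2\lesssim t$. Hence $E_0f+E_1f\lesssim\omega(t)$.

Where $f\le1/2$, the two terms of $h^2$ give

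$$\Big|1-\sqrt{\tfrac{1+r}{1+\tilde r}}\Big|\le f,\qquad\Big|\sqrt r-\sqrt{\tilde r\,\tfrac{1+r}{1+\tilde r}}\Big|\le f.$$

So at these points $|\tilde r-r|\le6(1+r)f$ and $r\le5\tilde r+2f^2$. Where $f>1/2$, both $u$ and $u^*$ are at most $8Tf^2$. Therefore, everywhere,

$$|u-u^*|\lesssim(1+r)f+Tf^2,\qquad u\lesssim1+u^*+Tf^2,\qquad u^*\lesssim u+Tf^2. \tag{17}$$

By (2), $E_0(r-u^*)\le E_1b^*$. Hence (15)–(17) give

$$E_0|r-u|\lesssim\omega(t),\qquad\sqrt{tE_0u^2}+Tt\lesssim\omega(t).$$

Apply Lemma 8 to the class of functions $\min(e^{\beta\cdot\phi},2T)H(q,Z)$. It yields

$$\sup_{q\in\mathcal Q}\big|\hat P_{w,1}[uH(q,Z)]-E_0[rH(q,Z(w))]\big|\lesssim\omega(t).$$

Thus $\tau(\hat q)\le\tau_\phi^++C\omega(t)$, and (8) follows from (7).

Now impose Assumption 5, and let $d_q=u\{H(q,Z)-H(q_w^*,Z)\}$. Then $|d_q|\lesssim T$, and

$$E_0d_q^2\le2T(\Gamma-1)^2E_0[u(q-q_w^*)^2]\lesssim T\,E_0d_q.$$

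Since $\hat P_{w,1}d_{\hat q_w}\le t$, Lemma 8 gives $E_0d_{\hat q_w}\lesssim(Tt\,E_0d_{\hat q_w})^{1/2}+Tt$. It follows that

$$E_0[u(\bar H_w-\rho_w)]=E_0d_{\hat q_w}\lesssim Tt.$$

Finally, $0\le\bar H_w-\rho_w\le\Gamma$. The last inequality in (17) then gives

$$E_1(\bar H_w-\rho_w)\lesssim E_0(r-u^*)+Tt+TE_0f^2\lesssim\Delta(t).$$

So $0\le\tau(\hat q)-\tau^+\lesssim\Delta(t)$, and (9) follows from (7). ∎

## C Proof of Theorem 3

In this proof write $n=n_0$. The letter $c$ denotes sufficiently small positive constants that depend on $\Gamma$.

*A submodel.* Take $Z(0)=0$ and $Z(1)\mid X=i\sim\text{Bernoulli}(\mu_i)$. We reveal $Z(1)$ for all trial units, which only adds information. With $\bar\mu=1/(1+\Gamma)$,

$$\rho_1(i)=\Gamma\bar\mu+\tfrac12(\Gamma+\Gamma^{-1})(\mu_i-\bar\mu)-\tfrac12(\Gamma-\Gamma^{-1})|\mu_i-\bar\mu|. \tag{18}$$

If $\mu_i\le\bar\mu/2$, then $\rho_1(i)=\Gamma\mu_i$. In that case $E_0[H(q,Z(w))\mid X=i]$ is linear in $q\in[0,1]$, with slope at least $(1-\Gamma^{-1})/2$. So when all $\mu_i\le\bar\mu/2$, Assumption 5 holds with $q^*_w=0$ and $c_0=1/2$.

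In each construction below, the target law of $X$ is fixed, so the target sample is uninformative. For some $s$, a block of categories has $r\le\bar\Delta(s)/s$ and target mass at most $\bar\Delta(s)$. Outside the block, $r\le2$ and $\mu_i=0$. Concavity then gives the required overlap:

$$\Delta(y)\le\min\{y\bar\Delta(s)/s,\ \bar\Delta(s)\}+2y\le3\bar\Delta(y).$$

*Reduction to testing.* Suppose two priors give data distributions within total variation $1/8$. Suppose that, with probability at least $7/8$ under each prior, the law belongs to the class and has $\tau^+\ge\theta+\epsilon$ under the first, or $\tau^+\le\theta$ under the second.

By the attainment statement of Proposition 1, a valid bound satisfies $\mathbb P(\tilde\tau\ge\tau^+)\ge3/4$ throughout the class. The event $\tilde\tau\ge\theta+\epsilon$ thus has probability at least $5/8$ under the first mixture, and at least $1/2$ under the second. It follows that $\mathcal R\ge3\epsilon/8$.

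*The term $\bar\omega(1/n)$.* Fix $s\in[1/n,1]$. Give category 1 trial mass $s/2$ and target mass $\bar\Delta(s)/2$, and spread the remaining masses evenly. Compare $\mu_1=\bar\mu/4$ with $\mu_1=\bar\mu/4+c/\sqrt{ns}$. The Kullback–Leibler divergence is $O(c^2)$, and the gap in $\tau^+$ has order $\bar\Delta(s)/\sqrt{ns}$. Hence the risks of both classes are at least $c\,\bar\omega(1/n)$.

This proves the theorem for bounded $p$, since $\bar\Delta(p/n)\le p\,\bar\omega(1/n)$ and $\bar\omega(p/n)\le\sqrt p\,\bar\omega(1/n)$. From now on, $p$ exceeds a large constant. Put $d=p-1$ and $k=2\lceil\log_2p\rceil$.

We replace the trial by a Poisson process whose intensity is a multiple of the trial law, with total mass at least $2n$. Such a process supplies $n$ independent observations except with probability at most $2/n$. Under the priors below its categories are independent. It therefore suffices to bound the total variation in each of $d$ categories by $2^{-k}\le p^{-2}$.

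*The term $\bar\Delta(p/n)$.* For $j=-k,\dots,k$, put $x_j=1+j^2$ and $\nu_j=\binom{2k}{k+j}/x_j$. Let $J$ have probabilities proportional to $\nu_j$. A finite difference of order $2k$ annihilates polynomials of smaller degree, so

$$\mathbb E[(-1)^Jx_J^{\,l}]=0\qquad(1\le l\le k). \tag{19}$$

The weights decrease in $|j|$, and $\nu_0\ge2\nu_1$. For $k\ge6$ it follows that

$$\sum_j(-1)^j\nu_j\ge2(\nu_2-\nu_3)\ge\tfrac15\tbinom{2k}{k+2}\ge\nu_0/10.$$

Also $\nu_0\le\sum_j\nu_j\le4\nu_0$. Therefore $\mathbb E(-1)^J\ge1/40$ and $\mathbb Ex_J\le4^k/\nu_0\le2k+1$.

Let $s=cd/(nk)$, and draw independent copies $J_1,\dots,J_d$. Give category $i\le d$ unnormalized trial mass $sx_{J_i}/d$ and target mass $\bar\Delta(s)/(2d)$. Category $p$ has unnormalized trial mass one and the remaining target mass. By Markov's inequality, the normalizing constant lies in $[1,2]$ with probability at least $1-3c$. The overlap conditions hold on this event.

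Under the first prior, set $\mu_i=\bar\mu/2$ if $J_i$ is even and $\mu_i=0$ otherwise. Under the second, exchange even and odd. The prior means of $\tau^+$ differ by at least $c\bar\Delta(s)$. Its prior standard deviations are $O(\bar\Delta(s)/\sqrt d)$.

Use a Poisson intensity equal to $2n$ times the unnormalized masses. The count in category $i$ then has mean $\lambda=2cx_{J_i}/k\le4ck$. The data in that category can be simulated from its count, together with $\mu_i$ when the count is positive. A zero count has the same probability under both priors. Expanding $e^{-\lambda}$ and using (19), the total variation per category is at most

$$\sum_{l\ge1}\Big|\mathbb E\Big[(-1)^Je^{-\lambda}\frac{\lambda^l}{l!}\Big]\Big|\le\sum_{l>k}\frac{(8ck)^l}{l!}\le2^{-k}.$$

Chebyshev's inequality and the reduction give $\mathcal R(\mathcal P')\gtrsim\bar\Delta(s)\gtrsim\bar\Delta(p/n)/k$.

*The term $\bar\omega(p/n)$.* Let $\Gamma>1$. There are two probability laws on $[-1,1]$ whose first $k$ moments agree and whose mean absolute values differ by at least $c/k$. This is Lemma 1 of Cai and Low (2011), combined with Bernstein's bound for polynomial approximation of $|x|$.

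Fix $s\in[p/n,1]$. Give each category $i\le d$ trial mass $s/(2d)$ and target mass $\bar\Delta(s)/(2d)$. Put $\mu_i=\bar\mu+a\vartheta_i$, where $a=c\sqrt{p/(ns)}$ and the $\vartheta_i$ are drawn independently from one of the two laws. By (18), the prior means of $\tau^+$ differ by at least $ca\bar\Delta(s)/k$. Its prior standard deviations are $O(a\bar\Delta(s)/\sqrt d)$, which is of smaller order.

Use total Poisson intensity $2n$. In one category, let $\mathcal L_\vartheta$ be the likelihood ratio of the two outcome counts against $\vartheta=0$. Under $\vartheta=0$,

$$\mathbb E[\mathcal L_\vartheta\mathcal L_{\vartheta'}]=e^{\kappa\vartheta\vartheta'},\qquad\kappa=\frac{nsa^2}{d\bar\mu(1-\bar\mu)}\le1.$$

Expand the exponential and use the matching moments. The squared $L^2$ distance between the two mixture likelihood ratios is at most $4\sum_{l>k}1/l!$. Their total variation is thus at most $2^{-k}$ for large $k$. The reduction gives $\mathcal R(\mathcal P)\gtrsim\bar\Delta(s)\sqrt{p/(ns)}/k$, and we maximize over $s$. ∎

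## D Proof of Theorem 4

### D.1 Duality

Fix $x$, and let $\varpi(x)=(R(x)-M^{-1})/(M-M^{-1})$ be the probability that $\xi_M=M$. Order the four pairs $(\xi_M,\xi_\Gamma)$ by their products $\zeta_1\le\dots\le\zeta_4$, and let $p_1,\dots,p_4$ be their probabilities. When $\Gamma=1$, regard $\xi_\Gamma$ as having two equal values of probability $1/2$.

Divide $(0,1)$ into consecutive intervals of lengths $p_j$. For $\Theta$ uniform on $(0,1)$, let $(\xi_M,\xi_\Gamma)$ be the pair whose interval contains $\Theta$, and let $Z(w)=F_w^{-1}(\Theta\mid x)$. The integral in (10) is then $\mathbb E[\xi Z(w)]$. We claim that, in each arm,

$$\mathbb E[\xi Z]=\min_{q,q',m\in[0,1]}\big\{\mathbb E\,\Psi(Z;q,q',m)+Rm\big\}. \tag{20}$$

The function $\Psi$ is the maximum of four lines in $z$, one for each pair. The line for $(\xi_M,\xi_\Gamma)$ is

$$\xi z-\xi_M\{(\xi_\Gamma-1)\tilde q+m\}, \tag{21}$$

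where $\tilde q=q$ if $\xi_M=M$, and $\tilde q=q'$ otherwise. By independence, the subtracted term has mean $Rm$. This proves "$\le$" in (20).

For equality, put $y_j=F_w^{-1}(p_1+\dots+p_j\mid x)$ for $j\le3$, with $F_w^{-1}(0\mid x)=0$. Define

$$\chi(\zeta_j)=\sum_{i<j}(\zeta_{i+1}-\zeta_i)y_i.$$

The function $\chi$ is nondecreasing and 1-Lipschitz. By construction, $\max_j\{\zeta_jZ-\chi(\zeta_j)\}=\xi Z-\chi(\xi)$ almost surely. Take

$$q=\frac{\chi(M\Gamma)-\chi(M/\Gamma)}{M(\Gamma-\Gamma^{-1})},\qquad q'=\frac{\chi(\Gamma/M)-\chi(1/(M\Gamma))}{M^{-1}(\Gamma-\Gamma^{-1})},\qquad m=\frac{\mathbb E[\chi(M\xi_\Gamma)-\chi(\xi_\Gamma/M)]}{M-M^{-1}},$$

with $q=q'=0$ if $\Gamma=1$. All three lie in $[0,1]$ and are measurable in $x$.

With this $q$ and $q'$, the difference $\xi_M\{(\xi_\Gamma-1)\tilde q+m\}-\chi(\xi)$ does not depend on $\xi_\Gamma$. With this $m$, it does not depend on $\xi_M$ either. Hence (21) attains the maximum defining $\Psi$ at $z=Z$, which proves (20).

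Integrating (20) gives

$$\tau_M^+=\sum_w\min_{q,q',m}\big\{E_0[r_\phi\Psi(Z(w);q,q',m)]+E_1m\big\}-1, \tag{22}$$

where the minimum is over $[0,1]$-valued functions of $X$. For any such functions,

$$R(\rho_w-m)\le\max\{M(\rho_w-m),\ M^{-1}(\rho_w-m)\}\le E_0[\Psi\mid X].$$

Thus $\tau^+\le\tau_M^+$. Also $\tau_M^+\le1$, because $\mathbb E[\xi Z]\le R$.

### D.2 Part (a)

Condition on fold 1. We have $\hat r\le K$ and $|\Psi|\le M\Gamma$. Moreover $\Psi$ is $M\Gamma$-Lipschitz in $(q,q',m)$ for the maximum norm.

Apply Hoeffding's inequality to the entries of the empirical vectors and matrix in $d_1,d_2$. Apply it also to the averages in (11), for all functions whose cell values are multiples of $1/n$. There are at most $3\{(n+1)^{3k_n}+p^2\}$ averages. With probability at least $1-\alpha/n$, each is within $\varepsilon$ times its absolute bound of its mean.

On this event, rounding to the grid shows that each objective in (11) is uniformly within $4KM\Gamma\varepsilon$ of its expectation. We also have $\|\nabla\Lambda(\hat\beta)\|_2\le d_1$ and $\nabla^2\Lambda(\hat\beta)\succeq d_2I$.

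Suppose $d_2>d_1$, and write $\beta_\phi=\hat\beta+s\,\mathbf e$ with $\|\mathbf e\|_2=1$ and $s\ge0$. Since $\|\phi\|_2\le1$, we have $\nabla^2\Lambda(\hat\beta+y\mathbf e)\succeq e^{-y}d_2I$ for $y\ge0$. Hence

$$0=\mathbf e\cdot\nabla\Lambda(\beta_\phi)\ge-d_1+d_2(1-e^{-s}).$$

The constant coordinate of $\phi$ gives $E_0r_\phi=1$. Therefore

$$E_0|\hat r-r_\phi|\le e^s-1\le d_1/(d_2-d_1).$$

Let $\tau_{M,n}^+\ge\tau_M^+$ be the value of (22) with the minima restricted to $\mathcal H_n$. We have shown that $\hat\tau_M^+-\tau^+_{M,n}$ lies between zero and twice the last term of (11). This proves coverage, which is trivial when $d_2\le d_1$.

For a fixed law, $\Lambda$ is strictly convex and its empirical version converges locally uniformly. So $\hat\beta\to\beta_\phi$ in probability. Then $K\varepsilon\to0$, $d_1\to0$, and $d_2$ has a positive limit. Finally, take conditional expectations of the minimizers in (22) on the partitions. Martingale convergence and the boundedness of $r$ and $r_\phi$ give $\tau_{M,n}^+\to\tau_M^+$. ∎

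### D.3 Part (b)

Fix a law in $\mathcal M$ under which $X$ has no atoms. In the construction of Section D.1, put

$$\psi_\pm(x)=\mathbb E\big[\xi\{Z(0)+Z(1)\}\mid\xi_M=M^{\pm1}\big],$$

with value zero if the conditioning event is null. Let $f=r_\phi\cdot(\phi,\ \psi_+-\psi_-)$, a bounded function with values in $\mathbb R^{p+1}$.

Partition the covariate space into finitely many cells. For each cell $C$, consider

$$\mathcal K_C=\big\{k\in L^\infty(C,P_0):\ 0\le k\le1,\ E_0[(k-\varpi)f1_C]=0\big\}.$$

This set is convex, weak-star compact and metrizable. Because there are no atoms, its extreme points are indicators (Lindenstrauss, 1966). By Choquet's theorem, $\varpi1_C$ is the mean of a random indicator in $\mathcal K_C$. Draw these indicators independently across cells, and let $B$ be the union of the corresponding sets. Then $\mathbb E1_B=\varpi$, and almost surely

$$E_0[1_Bf]=E_0[\varpi f]. \tag{23}$$

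For each $B$, define a new pair of laws as follows.

- Keep the trial law of $X$, and take the density ratio to be $r_\phi(M1_B+M^{-1}1_{B^c})$.
- In the trial, given $X=x\in B$, draw $U$ from the law of $\Theta$ conditioned on $\xi_M=M$. For $x\notin B$, condition on $\xi_M=M^{-1}$. Since $\mathbb E1_B=\varpi$, these events have positive probability for almost every $x$.
- In the target, multiply the conditional law of $U$ by $\xi_\Gamma$, viewed as a function of $(x,U)$. This factor has conditional mean one.
- In both locations, set $Z(w)=F_w^{-1}(U\mid X)$.

By (23), the new density ratio integrates to one and leaves $E_1\phi$ unchanged. So $\Lambda$ and $r_\phi$ are unchanged, and the new law belongs to $\mathcal M$. By (23) again, its target effect is

$$E_0[r_\phi(1_B\psi_++1_{B^c}\psi_-)]-1=\tau_M^+.$$

Hence $\tilde\tau\ge\tau_M^+$ with probability at least $1-\alpha$ under the mixture over $B$.

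Within one cell, the law of a single observation is affine in $1_B$, and its mean is the original law. The cells are drawn independently. So the mixture and the original distribution of the data agree on the event that all $n_0+n_1$ covariates fall in different cells. Their total variation is at most the original probability of the complementary event. This can be made arbitrarily small, because there are no atoms and $r$ is bounded. ∎

## E Proof of Proposition 5

Section D.1 showed that $\tau^+\le\tau_M^+$. Balancing every bounded function of $X$ in the $\Gamma M$ program amounts to requiring $E_0[\zeta\mid X]=R$, and can only reduce its value. The weight $\zeta=\mathbb E[\xi\mid X,Z]$ is feasible for this smaller program and has value $\tau_M^+$. This gives the second inequality.

Now let $\Gamma>1$, and suppose $F_w(\cdot\mid x)$ is continuous. Then $\xi$ is a function of $Z$. By the Neyman–Pearson lemma, a maximizer of $\mathbb E[\zeta Z]$ subject to $\mathbb E\zeta=R(x)$ and $(\Gamma M)^{-1}\le\zeta\le\Gamma M$ takes only the two extreme values. But $\xi$ takes one of the interior values $\Gamma/M$ and $M/\Gamma$ with probability at least $1/(1+\Gamma)$. It is therefore strictly suboptimal at $x$. Integrating over $x$ gives the strict inequality. ∎
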